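# A Scaling Law for Unterminated Spatially-Coupled LDPC Codes over the Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density evolution assigns to a spatially-coupled LDPC chain without termination the threshold $\epsilon_c$ of the uncoupled ensemble. We ask whether the chain also has the waterfall of an uncoupled code of the same length. We answer this for the $(l,r,L)$ ensemble, $3\le l\le r$, over the binary erasure channel, with $M\to\infty$ bits per position and a chain length $L$ between $M^{1/8}$ and any fixed power of $M$. Only failures that leave a positive fraction of the bits erased are counted. For the tail-biting chain the answer is yes if $L\ll M^{1/7}$. If $L$ is of order $M^{1/7}$, the waterfall has width $M^{-4/7}$ and a non-Gaussian shape, given by a variational problem driven by white noise. If $L\gg M^{1/7}$, there is a sharp threshold at a distance of order $(\ln(L/M^{1/7})/M)^{4/7}$ above $\epsilon_c$. All parameters are in closed form, except for one universal constant that we determine to three digits.

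## I. Introduction

Spatially-coupled low-density parity-check (SC-LDPC) codes owe their belief-propagation (BP) thresholds to the termination, which starts a decoding wave at each end of the chain [2]. Without it, density evolution reduces to that of the uncoupled ensemble. Work on tail-biting chains has therefore concentrated on starting a wave deliberately, for instance by shortening or by a locally better channel [7]. The cost of such seeds is studied in [8].

Over the binary erasure channel (BEC), an uncoupled regular code of length $n$ has a Gaussian waterfall of width $n^{-1/2}$ around its threshold $\epsilon_c$ [3], [4]; see [5] for a refinement for Poisson ensembles. For the terminated $(l,r,L)$ ensemble, Olmos and Urbanke [1] divide peeling decoding into an initial phase, a steady state with two waves, and a final phase. They model the steady state by an Ornstein-Uhlenbeck process, and [6] refines this model by treating the waves separately. In both works every wave comes from a termination. To estimate the duration of the initial phase, [1] drops the terminations and replaces what is left by an uncoupled code of length $ML$.

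Is the chain without its terminations really equivalent to an uncoupled code of length $ML$? A heuristic suggests that it is not. A stretch of $n$ positions sees fluctuations of size $(Mn)^{-1/2}$, while the undecoded positions around it lower its threshold by an amount of order $n^{-4}$. The two effects balance at $n\asymp M^{1/7}$. A longer chain contains many such stretches, and one lucky stretch may start waves that decode all the others.

We prove that this picture is correct. For polynomially long tail-biting chains with $L\ge M^{1/8}$, the rescaled threshold is approximately distributed as

$$\sup_\psi\Big\{\int\psi\,dW-\int\frac{\psi''^2}{\psi}\Big\},$$

where $W$ is white noise on a circle and $\psi$ ranges over probability densities. For the $(3,6)$ ensemble and polynomial $L\gg M^{1/7}$, the threshold exceeds $\epsilon_c$ by asymptotically $0.277\,(\ln(L/M^{1/7})/M)^{4/7}$, with the constant rounded.

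The closest earlier work is in physics. Rizzo [9] showed, by a non-rigorous expansion to all orders, that bootstrap percolation on $M$-layer lattices is described by a quadratic equation with a Gaussian random field. He noted that this equation has no real solution for some fields. Inequality (10) below is a rigorous one-dimensional counterpart, and our exponents can be guessed from his equation by power counting. The role of rare regions is discussed in [10], and nucleation in bootstrap percolation goes back to [11]. To our knowledge, the rigorous reduction, the limit law and the sharp constant are new.

Section II defines the ensembles and the scaling parameters. Section III follows the peeling decoder (PD), and Section IV describes its fluctuations. The scaling law is proved in Section V, and Section VI lists open problems. The longer computations are in the appendices.

## II. Construction of the Unterminated Ensembles

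Fix $3\le l\le r$. The *tail-biting chain* has positions $u\in\mathbb Z_L$. Each holds $M$ variable nodes and $lM/r$ check nodes of degree $r$, assumed to be an integer number. A variable node at position $i$ owns one socket at each of the positions $i,\dots,i+l-1$. At every position, independently, the $N=lM$ variable sockets are matched uniformly at random to the $N$ check sockets.

The *open chain* is obtained by never using the check nodes at positions $1,\dots,l-1$. It is the terminated graph of [1] without its $2(l-1)$ boundary check positions. Let $d_u$ be the distance from $u$ to the unused positions, with $d_u=\infty$ in the tail-biting chain.

Let $\Gamma$ be the fraction of the $ML$ bits that the PD leaves erased after transmission over BEC$(\epsilon)$. It does not depend on the peeling order. Probabilities refer to both the code and the channel.

### A. Scaling parameters

Put $g(x)=1-(1-x)^{r-1}$ and $\epsilon(x)=x/g(x)^{l-1}$. The ratio $xg'/g=(r-1)/\sum_{j=0}^{r-2}(1-x)^{-j}$ decreases from $1$ to $0$ with negative derivative. Hence $\epsilon(x)$ has a unique, nondegenerate minimum $\epsilon_c$, at the point $x_c$ where

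$$(l-1)x_cg'(x_c)=g(x_c)=:y_c. \tag{1}$$

Define $\beta=x_cy_c$ and

$$a=\frac{x_c^2\epsilon''(x_c)}{2\epsilon_c}=\frac12\Big(\frac{(r-2)x_c}{1-x_c}-\frac{l-2}{l-1}\Big),\quad \sigma^2=\frac{l-1}{l}\Big(\frac1{x_c}-\frac1{y_c}\Big),\quad D=\frac{l(l+1)}{12}.$$

With $\kappa=D^2/(4a)$, the units of length and of erasure probability are

$$L_0=(\kappa^2M/\sigma^2)^{1/7},\qquad \Delta_0=\kappa L_0^{-4}=\sigma(ML_0)^{-1/2}.$$

We write

$$\epsilon=\epsilon_c(1+\Delta),\qquad z=\Delta/\Delta_0,\qquad \lambda=L/L_0 .$$

*Example 1.* For $(l,r)=(3,6)$ we have $\epsilon_c\approx0.4294$, $\beta\approx0.203$, $a\approx0.455$, $\sigma\approx1.305$ and $D=1$. Thus $L_0\approx0.781M^{1/7}$ and $\epsilon_c\Delta_0\approx0.634M^{-4/7}$.

### B. Standing assumptions

Throughout, $A\ge1$ is fixed, $M\to\infty$, and

$$M^{1/8}\le L\le M^A,\qquad |\Delta|\le M^{-1/2}. \tag{2}$$

For the open chain we also assume $\lambda\ge5$. Positive constants $c,C$ do not depend on $M$, $L$ or $\epsilon$.

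An event is *overwhelming* if its complement has probability $O(M^{-q})$ for every $q$. We write $Y\prec y$, or $Y=O_\prec(y)$, if $\{|Y|\le M^ty\}$ is overwhelming for every $t>0$. By (2), such bounds hold at all positions simultaneously. We fix

$$\eta=M^{-0.18},\qquad \rho=M^{-0.017}.$$

Note that $\sqrt{\eta/M}$ is smaller than $\rho\Delta_0$ by a power of $M$.

## III. Peeling Decoding and Graph Evolution

### A. Description of the residual graph in terms of levels

We reveal the matchings while decoding, using random labels in the spirit of Janson and Luczak [12]. Give every variable socket an independent uniform label in $(0,1)$, and give every position a *level* $y_u$, initially $1$. Unmatched sockets are called live.

An *indirect step* at $u$ matches a given variable socket to a uniformly chosen live check socket at $u$. We first remove the received bits, matching all their sockets by indirect steps.

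We then lower the levels continuously. When $y_u$ meets the label of a live socket at $u$, that socket is matched to a degree-one check node at $u$. This is a *direct step*. The variable node is removed, and its other sockets are matched by indirect steps.

Given the past, the live labels at $u$ are independent and uniform on $(0,y_u)$. The socket that is met is therefore uniform among the live ones. So this is a run of the PD on a correctly distributed graph, provided that a degree-one check node is available at each direct step. If none is, we say that $u$ *breaks*. We then stop following the check nodes at $u$ and continue with everything else.

Let $V_i$, $E_u$ and $R_u$ count the remaining variable nodes, live variable sockets and degree-one check nodes at a position. Put

$$v_i=\epsilon\prod_{j=i}^{i+l-1}y_j,\qquad x_u=\frac\epsilon l\sum_{i=u-l+1}^{u}\ \prod_{\substack{i\le j<i+l\\ j\ne u}}y_j,$$

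so that $x_uy_u=l^{-1}\sum_{i=u-l+1}^uv_i$. Define $\zeta_u$ by

$$R_u/N=x_u\big(y_u-g(x_u)\big)+\zeta_u. \tag{3}$$

We use the coordinates $s_u=(y_u/y_c)^{l-1}\in[0,\bar s]$, where $\bar s=y_c^{1-l}$.

**Lemma 1.** *Fix $c_0>0$, and lower the levels by any rule that depends only on the past. The following hold uniformly in time, as long as $u$ has not broken.*

*(a) $V_i/M-v_i\prec M^{-1/2}$. While $E_u\ge c_0N$, also $\zeta_u\prec M^{-1/2}$.*

*(b) Suppose that at a stopping time $s_j=1+\eta$ for all $|j-u|<l$. While these $s_j$ stay at least $1-\eta$, the change in $\zeta_u$ is $O_\prec(\sqrt{\eta/M})$.*

The proof is in Appendix A.

Write $x_u=x_c(1+\Delta)X_u$. Let $P$ be convolution with the symmetric probability kernel

$$P_k=\frac{l-|k|}{l(l-1)},\qquad 0<|k|<l,$$

which has variance $2D$. Since $X_u$ is an arithmetic mean of geometric means of the $s_j$, the AM-GM inequality gives

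$$\exp(P\ln s)\le X\le Ps. \tag{4}$$

Let $G(s)=g^{-1}(y_cs^{1/(l-1)})/x_c$, so that $y_u=g(x_cG(s_u))$. Then $G(s)/s=\epsilon(x_cG(s))/\epsilon_c$. Consequently $f(s)=G(s)-s$ is nonnegative, vanishes only at $0$ and $1$, and satisfies

$$f(s)=a(s-1)^2+O(|s-1|^3). \tag{5}$$

### B. The initial phase

We first follow a deterministic path. Let $\Theta$ be smooth, concave and nondecreasing, with $\Theta(0)=0$ and $\Theta=1$ on $[1,\infty]$. Let $w_*=(\bar s-1)^{-1/2}$. For a small constant $c_1$, put

$$s_u(t)=1+w_u(t)^{-2},\qquad w_u(t)=w_*+t\,\Theta(c_1d_u/t),\qquad 0<t\le\eta^{-1/2}-w_*.$$

By concavity the levels never increase, and they stay at $1$ at the unused positions. Since $\eta^{-1/2}\ll L_0$, all positions with $d_u\ge L_0/4$ move together and end at $s_u=1+\eta$.

We claim that $Ps-s\le f(s)/2$ along the path. We have $f(s_u)\ge cw_u^{-4}$, and the first differences of $w$ are $O(c_1)$. For small $c_1$ this proves the claim wherever $w_u\le w_*+1$. Elsewhere $t\ge1$, $w_u\le Ct$ and $d_u>l$, and the second differences of $w$ are $O(c_1^2/t)$. Hence $|(Ps-s)_u|\le Cc_1^2w_u^{-4}$, which again suffices.

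By (4), it follows that $G(s_u)-x_u/x_c\ge c\eta^2$. Since $c\le x_u\le\epsilon<1$, the main term in (3) is at least $c\eta^2=cM^{-0.36}$. By Lemma 1(a), with overwhelming probability every $R_u$ stays positive and no position breaks.

Define the *noise*

$$\xi_u=\frac{l-1}{\beta}\,\zeta_u,$$

evaluated at the end of this phase in the tail-biting chain, with $\xi_u=0$ if $u$ breaks. For the open chain we use the same erasures, labels and random choices at each position. Its initial phase is then identical at all positions with $d_u\ge L_0/2$.

### C. The second phase

We now pick a usable position with $R_u>0$, lower its level until a direct step occurs, and repeat as long as possible. At the end, $R_u=0$ at all usable positions.

Suppose that $d_u\ge L_0$ and that $s_j\ge1-\eta$ for $|j-u|<l$. Then (1), (3), the mean value theorem and Lemma 1(b) give

$$\frac{R_u}N=\frac{\beta\,(1+O(\eta))}{l-1}\Big[G(s_u)-X_u+\xi_u-\Delta+O_\prec\big(\sqrt{\eta/M}\big)\Big]. \tag{6}$$

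Thus the noise is frozen while the decoder is near the critical point. The next lemma shows that passing this point in one place is enough to decode the chain.

**Lemma 2.** *Fix a small $\omega>0$. With overwhelming probability the final state is either* decoded, *meaning $v_u\le\omega$ whenever $d_u\ge L_0/2$, or* stuck, *meaning $|s_u-1|\le\omega$ whenever $d_u\ge L_0/2$.*

*Proof.* First let $\epsilon=\epsilon_c$, and let $y\in[0,1]^{\mathbb Z}$ satisfy $x_uy_u(y_u-g(x_u))=0$ for all $u$. Replace $y_u$ by $0$ wherever $x_uy_u=0$. This changes no $v_i$, and hence no $x_u$ at an unmodified position. Now $G(s)\le X$ everywhere, so (4) gives

$$Ps-s\ge f(s)\ge0.$$

The walk $P$ is irreducible and recurrent, so the bounded subharmonic function $s$ is constant, and $f(s)=0$. Therefore the original sequence has either $v\equiv0$ or $s\equiv1$.

By Lemma 1(a), for any fixed $c_0$ the final state satisfies $x_uy_u|y_u-g(x_u)|\le2c_0$ at all usable positions, with overwhelming probability. Take $c_0$ small and $M$ large. By compactness of $[0,1]^{\mathbb Z}$, each $u$ with $d_u\ge L_0/2$ has either $v_j\le\omega$ for all $|j-u|\le2l$, or $|s_j-1|\le\omega$ for all such $j$. For small $\omega$, adjacent positions must be of the same kind. The set $\{d_u\ge L_0/2\}$ is connected, which completes the proof. ∎

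## IV. Covariance of the Noise

The variable $\xi_u$ depends only on the erasures and labels of the variable nodes at positions $u-l+1,\dots,u$, and on the random choices at $u$. The sequence is therefore stationary, with finite range of dependence. It is bounded, and $\xi_u\prec M^{-1/2}$. Its moments are computed in Appendix B.

**Lemma 3.** *We have $\mathbb E\xi_u=O(M^{-1+o(1)})$ and*

$$M\sum_j\operatorname{Cov}(\xi_u,\xi_j)=\sigma^2+O(\eta M^{o(1)}).$$

Identify position $u$ with the cell $[u/L_0,(u+1)/L_0)$ of the circle $\mathbb T_\lambda=\mathbb R/\lambda\mathbb Z$. Let $\Xi$ be the signed measure with density $\xi_u/\Delta_0$ on cell $u$.

For such a measure, or for white noise, write $\mu(\psi)=\int\psi\,d\mu$. Let $[\mu]_t$ be the supremum of $|\mu(U)|$ over intervals $U$ of length at most $t$, with $\mu$ extended periodically.

**Lemma 4.** *There is a coupling with a standard white noise $W$ on $\mathbb T_\lambda$ such that, with probability $1-O(1/M)$,*

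$$[\Xi-W]_{\min(1,\lambda)}\le M^{-0.0355}.$$

*Proof.* We use Sakhanenko's theorem [13]. For $q>2$, independent centered variables $Y_j$ can be coupled with independent centered Gaussians $Z_j$ of the same variances so that

$$\mathbb E\max_k\Big|\sum_{j\le k}(Y_j-Z_j)\Big|^q\le C_q\sum_j\mathbb E|Y_j|^q .$$

By Lemma 3, the mean of $\Xi$ is $O(M^{-3/7+o(1)})$ per unit length, and we subtract it. By finite-range dependence and the Marcinkiewicz-Zygmund inequality, any $n$ given cells then have total mass $O_\prec(\sqrt{n/L_0})$.

Cut the circle into blocks of between $L_0^{1/2}$ and $3L_0^{1/2}$ cells. Let $Y_j$ be the mass of block $j$ without its last $l-1$ cells. The $Y_j$ are independent, and $Y_j\prec L_0^{-1/4}$. By Lemma 3, $\operatorname{Var}Y_j$ is the length of the block times $1+O(M^{o(1)}L_0^{-1/2})$. By Markov's inequality, the partial sums of $Y_j-Z_j$ are at most $L_0^{-1/4}M^{(A+2)/q}$ in absolute value, with probability $1-O(1/M)$.

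Rescale each $Z_j$ so that its variance is the block length, and complete these variables to $W$ with independent Brownian bridges. On an arc of length at most $1$, the rescaling, the omitted cells and the two incomplete blocks contribute $O_\prec(L_0^{-1/4})$. Since $L_0^{-1/4}\asymp M^{-1/28}$ and $1/28>0.0355$, a large $q$ gives the claim. ∎

## V. Prediction of the Error Probability Using a Variational Problem

### A. A criterion for decoding

We first need an a priori bound.

**Lemma 5.** *Let $\nu=M^{-0.49}$, and suppose that $\phi\in\mathbb R^{\mathbb Z_L}$ satisfies*

$$(P-I)\phi+\tfrac a2\phi^2\le\nu+C\,\mathbf 1\{d_u<0.6L_0\}.$$

*For large $M$, we have $|\phi_u|<\eta/2$ whenever $d_u\ge0.9L_0$.*

*Proof.* Let $\pi$ be the periodization of $j\mapsto\operatorname{sech}(\nu^{1/4}(j-u))$. Then $\pi_u\ge1$, $\sum\pi\le C\nu^{-1/4}$ and $|(P-I)\pi|\le C\sqrt\nu\,\pi$. Multiply the hypothesis by $\pi$ and sum. The indicator term is negligible, because $\nu^{1/4}L_0\ge cM^{0.02}$. By the symmetry of $P$,

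$$\sum_j\pi_j\big(\tfrac a2\phi_j^2-C\sqrt\nu\,|\phi_j|\big)\le C\nu^{3/4}.$$

Since $C\sqrt\nu|\phi_j|\le\frac a4\phi_j^2+C'\nu$, we get $|\phi_u|\le C\nu^{3/8}\ll\eta$. ∎

A *lattice density* is a positive probability density $p$ on $\mathbb T_\lambda$ that is constant on cells. Let $P$ act on functions through shifts by multiples of $1/L_0$, and put

$$\mathcal D=\frac{L_0^2}{D}(P-I),\qquad J_d(p)=\int\frac{(\mathcal Dp)^2}{p}.$$

Completing the square gives, for $b>0$,

$$\min_\phi\int p\,\Big[(P-I)\phi+\frac ab\phi^2+\xi\Big]=\Delta_0\big(\Xi(p)-bJ_d(p)\big). \tag{7}$$

**Proposition 6.** *The following hold with overwhelming probability.*

*(a) If the final state is stuck, then every lattice density $p$ with mass at most $1/M$ on $\{d_u<L_0\}$ satisfies*

$$z\ge\Xi(p)-(1+\rho)J_d(p)-\rho. \tag{8}$$

*(b) The tail-biting chain is stuck if*

$$z>\sup_p\{\Xi(p)-(1-\rho)J_d(p)\}+\rho. \tag{9}$$

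*Proof.* (a) Let $\phi=1-s$ in the final state. By (4),

$$G(s)-X\ge(P-I)\phi+f(s).$$

Where $d_u\ge0.6L_0$, the left side is $O_\prec(M^{-1/2})$, by $R_u=0$ and Lemma 1(a). There we also have $f(s)\ge\frac a2\phi^2$, because $\omega$ is small. Since $\phi$ is bounded everywhere, Lemma 5 applies.

Levels never increase, so the condition for (6) held throughout the second phase wherever $d_u\ge L_0$. With (5) we obtain

$$(P-I)\phi+\frac a{1+\rho}\phi^2+\xi\le\Delta+\frac{\rho\Delta_0}2+C\,\mathbf 1\{d_u<L_0\}. \tag{10}$$

Integrating against $p$ and using (7) gives (8).

(b) The integral in (7) is convex in $\phi$ and linear in $p$, which ranges over a simplex. If $p$ vanishes on a cell, its infimum over $\phi$ is $-\infty$. By the minimax theorem, (9) therefore provides a vector $\phi$ with

$$(P-I)\phi+\frac a{1-\rho}\phi^2+\xi\le\Delta-\rho\Delta_0$$

at every position. Lemma 5 gives $|\phi|<\eta/2$. By (5),

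$$\ln G(e^{-\phi})\le-\phi+\frac a{1-\rho}\phi^2\le-P\phi+\Delta-\xi-\rho\Delta_0 .$$

The second phase starts with $s>e^{-\phi}$. Suppose that there is a first time at which $s_u=e^{-\phi_u}$ for some $u$. At that time $X_u\ge e^{-(P\phi)_u}$ by (4). Hence

$$G(s_u)-X_u\le\Delta-\xi_u-\rho\Delta_0+O_\prec(\eta M^{-1/2}).$$

Then (6) gives $R_u<0$, which is impossible. So $|s-1|\le\eta$ until the decoder stops. ∎

### B. The limiting variational problem

For a nonnegative $C^2$ function $\psi$, put

$$J(\psi)=\int_{\{\psi>0\}}\frac{\psi''^2}{\psi}.$$

Note that $\psi''=0$ almost everywhere on $\{\psi=0\}$. Taking the supremum over $C^2$ probability densities on $\mathbb T_\lambda$, define

$$\Lambda_\lambda(b)=\sup_\psi\{W(\psi)-bJ(\psi)\},\qquad F_\lambda(z)=\mathbb P\big(\Lambda_\lambda(1)\le z\big).$$

The function $F_\lambda$ does not depend on $(l,r)$.

Let $\mathrm{TV}$ denote total variation. Integration by parts shows that shifting a density $\psi$ by at most $t$ changes $\mu(\psi)$ by at most $[\mu]_t\mathrm{TV}(\psi)$. Averaging over shifts in $[0,t]$ gives

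$$|\mu(\psi)|\le[\mu]_t\big(t^{-1}+\mathrm{TV}(\psi)\big). \tag{11}$$

Taylor's formula for $\psi(x+1)-\psi(x)$ and the Cauchy-Schwarz inequality give

$$\mathrm{TV}(\psi)\le2+\|\psi''\|_1\le2+\sqrt{J(\psi)}. \tag{12}$$

Let $\tilde W=W-\lambda^{-1}W(\mathbb T_\lambda)\,dx$, which is independent of $W(\mathbb T_\lambda)$. Define $\tilde\Lambda_\lambda(b)$ with $\tilde W$ in place of $W$. By (11) and (12), for $b\ge1/2$,

$$\Lambda_\lambda(b)=\frac{W(\mathbb T_\lambda)}\lambda+\tilde\Lambda_\lambda(b),\qquad0\le\tilde\Lambda_\lambda(b)\le3[\tilde W]_1+[\tilde W]_1^2. \tag{13}$$

The following comparison is proved in Appendix C.

**Lemma 7.** *In the coupling of Lemma 4, the following hold with probability $1-O(1/M)$.*

*(a) For every $C^2$ density $\psi$ there is a lattice density $p$ with*

$$\Xi(p)-(1+\rho)J_d(p)\ge W(\psi)-(1+2\rho)J(\psi)-\rho.$$

*If $\psi$ is supported on $\{d_u\ge2L_0\}$, then $p$ has mass at most $1/M$ on $\{d_u<L_0\}$.*

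*(b) $\sup_p\{\Xi(p)-(1-\rho)J_d(p)\}\le\Lambda_\lambda(1-2\rho)+\rho$.*

### C. Scaling law for the tail-biting ensemble

As in [1], we count only large failures. Fix $0<\omega<\beta/2$ and let $P_B=\mathbb P(\Gamma>\omega)$.

**Theorem 1.** *For the tail-biting chain, uniformly under (2),*

$$F_\lambda(z-M^{-1/60})-O(1/M)\le P_B\le F_\lambda(z+M^{-1/60})+O(1/M).$$

*With overwhelming probability, either $\Gamma\le\omega$ or $|\Gamma-\beta|\le\omega$.*

*Proof.* The last statement follows from Lemma 1(a) and Lemma 2, applied with a smaller tolerance.

By Proposition 6 and Lemma 7, outside an event of probability $O(1/M)$, the chain is stuck if $z>\Lambda_\lambda(1-2\rho)+2\rho$ and decoded if $z<\Lambda_\lambda(1+2\rho)-2\rho$.

The function $b\mapsto\Lambda_\lambda(b)$ is convex and nonincreasing. Since $[\tilde W]_1\prec1$, (13) gives

$$|\Lambda_\lambda(1\pm2\rho)-\Lambda_\lambda(1)|\le4\rho\big(\Lambda_\lambda(1/2)-\Lambda_\lambda(1)\big)\prec\rho .$$

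Finally, $0.017>1/60$. ∎

To describe $F_\lambda$, let $\Phi$ be the standard Gaussian distribution function, and let

$$K=\sup_\psi\big\{\sqrt2\,\|\psi\|_2-J(\psi)\big\},$$

where $\psi$ ranges over compactly supported $C^2$ probability densities on $\mathbb R$.

**Theorem 2.**

*(a) $F_\lambda(z)<\Phi(\sqrt\lambda\,z)$ for all $\lambda$ and $z$. The difference tends to $0$ as $\lambda\to0$, uniformly in $z$. Also, $F_\lambda$ has a density bounded by $\sqrt{\lambda/2\pi}$.*

*(b) For any $\lambda_0>0$, uniformly in $\lambda\ge\lambda_0$ as $z\to\infty$,*

$$-\ln F_\lambda(z)=\lambda\exp\big\{-(1+o(1))(z/K)^{7/4}\big\}.$$

*(c) $0.4367<K<0.4373$.*

*Proof.* By (13), $\Lambda_\lambda(1)$ is the sum of a centered Gaussian of variance $1/\lambda$ and the independent variable $\tilde\Lambda_\lambda(1)$, which is tight for $\lambda\le1$. This variable is almost surely positive. Indeed, the density $(1+t\cos(2\pi x/\lambda))/\lambda$ gains a nonzero multiple of $t$ and costs $O(t^2)$. This proves (a). Parts (b) and (c) are proved in Appendix D. ∎

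Observe that

$$\sqrt\lambda\,z=\frac{\sqrt{ML}\,(\epsilon-\epsilon_c)}{\epsilon_c\sigma}.$$

Thus $\Phi(\sqrt\lambda z)$ is the scaling law of the uncoupled ensemble of length $ML$ [3], [4], whose parameter is $\epsilon_c\sigma\approx0.5604$ for $(3,6)$. The tail-biting chain obeys this law when $\lambda\to0$. For fixed $\lambda>0$, its limiting error probability is strictly smaller at every $z$. By (b), it is not Gaussian.

### D. Long chains

**Theorem 3.** *Let $L\le M^A$, $\lambda\to\infty$ and $z/(\ln\lambda)^{4/7}\to t\in\mathbb R$. For both the tail-biting and the open chain, in probability,*

$$\Gamma\to0\quad\text{if }t<K,\qquad\qquad\Gamma\to\beta\quad\text{if }t>K.$$

*The threshold is therefore*

$$\epsilon_c+(1+o(1))\,K\epsilon_c\,\sigma^{8/7}\kappa^{-1/7}\Big(\frac{\ln(L/L_0)}M\Big)^{4/7}. \tag{14}$$

*Proof.* Assumption (2) holds for large $M$.

Let $t>K$. Theorem 2(b) gives $-\ln F_\lambda(z-1)=\lambda^{1-(t/K)^{7/4}+o(1)}\to0$. By Theorem 1, $\Gamma\to\beta$ for the tail-biting chain. The open chain uses fewer check nodes, so $\Gamma\ge\beta-o(1)$. Its initial phase already gives $\Gamma\le\beta+o(1)$.

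Let $t<K$. Choose a compactly supported density $\psi$ with $\sqrt2\|\psi\|_2-J(\psi)>t$, and put $q=(\ln\lambda)^{1/7}$. The set $\{d_u\ge2L_0\}$ holds at least $\lambda/2$ disjointly supported translates $\psi_j$ of $q\psi(q\,\cdot)$. They have $J(\psi_j)=q^4J(\psi)$, and the $W(\psi_j)$ are independent Gaussians of variance $q\|\psi\|_2^2$. With probability tending to $1$,

$$\max_jW(\psi_j)\ge(1-o(1))\,q^4\sqrt2\,\|\psi\|_2 .$$

Since $z=(t+o(1))q^4$, Lemma 7(a) produces a lattice density that violates (8). By Lemma 2, the chain is decoded. ∎

*Example 2.* For $(3,6)$, the constant in (14) is $0.277$ to three digits.

In the terms of [1], a PD that postpones the boundary check nodes runs out of interior ones at normalized time $L(\epsilon-\beta+o(1))$ if $t>K$, as the uncoupled code predicts. If $t<K$, it recovers all but a vanishing fraction of the bits without using the termination. This has a consequence for decoding complexity.

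**Corollary.** *Fix $0<\omega<b$ and let $z=K(b\ln M)^{4/7}$. Consider the terminated $(l,r,L)$ ensemble with $L\ge M^{1/7+b+2\omega}$ and no upper bound on $L$. The expected fraction of erased bits tends to $0$ after $M^{8/7+b+\omega}$ parallel BP iterations. After $M^{1/7+b-\omega}$ iterations, it is at least $\beta-o(1)$.*

*Proof.* Cut all but a vanishing fraction of the graph into open chains of length $L'=\lfloor M^{1/7+b+\omega}\rfloor$. For these, $t<K$. BP on one piece converges within $ML'$ iterations, and further check nodes only help.

For the second claim, use pieces of length $\lfloor M^{1/7+b-\omega/2}\rfloor$, for which $t>K$. Information moves by fewer than $l$ positions per iteration. So all but a vanishing fraction of the bits have received nothing from outside their own piece. ∎

Here $\epsilon>\epsilon_c$, and a boundary wave would need at least of order $L$ iterations to cross the chain. The bounds in the corollary do not depend on $L$.

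## VI. Conclusions and Future Work

Within the range (2), the tail-biting $(l,r,L)$ chain has the waterfall of an uncoupled code of length $ML$ exactly when $L=o(M^{1/7})$. Longer chains are governed by their best stretch, and their threshold is given by (14).

These results are asymptotic. We have not compared them with simulations, and convergence may be slow, since $L_0\approx2$ for $(3,6)$ at $M=1000$. They say nothing about error floors, or about the waterfall of the terminated chain near its coupled threshold.

Two questions remain open. We expect Gumbel fluctuations around a suitably refined version of (14), but this requires the prefactor in Theorem 2(b). The corollary leaves a gap of a factor $M$, and closing it requires following the growth of a spontaneous wave in time.

## Appendix A. Concentration of the Graph Evolution

We prove Lemma 1 by writing $\zeta_u$ in terms of three errors. In sums and products over the steps at $u$, $E$ denotes the value of $E_u$ just before the step.

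*Variable nodes.* A variable node remains exactly when it is erased and its $l$ labels are below their levels. Bernstein's inequality, a union bound over a grid of mesh $1/M$, and monotonicity give $V_i/M-v_i\prec M^{-1/2}$ uniformly in the levels. In the situation of (b), the number of variable nodes removed between the starting levels and any given levels is binomial with parameter $O(\eta)$. So $V_i/M-v_i$ changes by $O_\prec(\sqrt{\eta/M})$. The same bounds hold for

$$e_u=E_u/N-x_uy_u .$$

In particular, with overwhelming probability, $y_u\ge c_0/2$ while $E_u\ge c_0N$, and (b) involves $O(\eta M)$ steps at $u$. The martingales below are stopped if $E_u<c_0N$, if one of these two bounds fails, or if $u$ breaks.

*Direct steps.* These occur at rate $E_u$ per unit of $\ln(1/y_u)$. Hence

$$m_u=\ln(1/y_u)-\sum_{\rm direct}1/E$$

is a martingale. Its jumps are $O(1/M)$, and its predictable variation is $O(1/M)$ per unit of $\ln(1/y_u)$. Freedman's inequality gives $m_u\prec M^{-1/2}$, with change $O_\prec(\sqrt{\eta/M})$ in (b).

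The product of $1-1/E$ over all steps is $E_u/N$. Therefore

$$\hat x_u:=\prod_{\rm indirect}(1-1/E)=(x_u+e_u/y_u)\,e^{-m_u}+O(1/M).$$

*Check nodes.* For $2\le k\le r$, let $T_k$ count the sets of $k$ live sockets that belong to a single check node at $u$. Direct steps do not change $T_k$. An indirect step multiplies it by $1-k/E$ in expectation. With

$$q_k=\prod_{\rm indirect}(1-k/E)=\hat x_u^k\big(1+O(1/M)\big),$$

the process $\mu_k=T_k/(Nq_k)-\binom rk/r$ is a martingale that starts at $0$ and has increments $O(1/M)$. By Azuma's inequality it obeys the same bounds as $m_u$.

The number of live sockets on check nodes of degree at least two is $H_u=\sum_{k\ge2}(-1)^kkT_k$. Let

$$h(x)=xg(x)=\frac1r\sum_{k\ge2}(-1)^kk\binom rkx^k.$$

Then

$$\chi_u:=H_u/N-h(\hat x_u)=\sum_{k\ge2}(-1)^kk\,\hat x_u^k\mu_k+O(1/M).$$

Since $R_u=E_u-H_u$, we have $\zeta_u=e_u+h(x_u)-h(\hat x_u)-\chi_u$. Expanding gives

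$$\zeta_u=\Big(1-\frac{h'(x_u)}{y_u}\Big)e_u+x_uh'(x_u)\,m_u-\chi_u+O_\prec(1/M). \tag{15}$$

This proves (a). In (b), the coefficients of $e_u$, $m_u$ and $\mu_k$ change by $O(\eta)$, and $\eta M^{-1/2}\le\sqrt{\eta/M}$. This proves (b). ∎

## Appendix B. Covariance at the End of the Initial Phase

We prove Lemma 3. All variables below are bounded by powers of $M$, so complements of overwhelming events do not affect their moments. The coefficients in (15) are now deterministic. The terms $e_u$, $m_u$ and $\mu_k$ are centered, and $\hat x_u-x_u\prec M^{-1/2}$. This gives the bound on the mean.

By (1), $h'(x_c)=ly_c/(l-1)$. Hence

$$\zeta_u=\frac{l\beta\,m_u-e_u}{l-1}-\chi_u+O_\prec(\eta M^{-1/2}).$$

By stationarity, it suffices to compute $(N/L)\operatorname{Var}\sum_u\zeta_u$. We write $\simeq$ for equality up to $O(\eta M^{o(1)})$. By finite-range dependence, the last error term contributes only this much.

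Let $\alpha_{\rm d}$ and $\alpha_{\rm i}$ be the expectations of $N\sum E^{-2}$ over the direct and the indirect steps at one position. Since $E_u$ falls by unit steps from $N$ to $(\beta+O(\eta))N$,

$$\alpha_{\rm d}+\alpha_{\rm i}\simeq1/\beta-1. \tag{16}$$

### A. Variable side

The sum $\sum_ue_u$ is $M^{-1}\sum_iV_i$ minus its mean, and $\sum_iV_i$ is binomial. The martingales $m_u$ have no common jumps. Hence

$$\frac NL\operatorname{Var}\sum e_u\simeq l\beta(1-\beta),\qquad\frac NL\operatorname{Var}\sum m_u\simeq\alpha_{\rm d}.$$

Let $y$ be the common level and $y_*$ its final value. The process $M^{-1}(y_*/y)^l\sum_iV_i$ is a martingale. At a direct step at $u$, it jumps by $-(1+O(\eta))\,l\beta/E$, while $m_u$ jumps by $-1/E$. Therefore

$$\frac NL\operatorname{Cov}\Big(\sum e_u,\sum m_u\Big)\simeq l\beta\alpha_{\rm d}.$$

The variable side thus contributes

$$\frac{l\beta(1-\beta)-l^2\beta^2\alpha_{\rm d}}{(l-1)^2}. \tag{17}$$

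### B. Check side

Condition on the erasures and labels. This fixes the sequence of step types at every position. The $\chi_u$ are then independent, with means $O(1/M)$.

Consider a set of $k\le2r$ sockets that meets no check node in exactly one socket. A direct step cannot be the first to touch this set. So it stays live with probability $q_k$, up to the negligible probability of breaking. Expanding logarithms gives

$$q_{k+k'}-q_kq_{k'}=-kk'\,\hat x_u^{k+k'}\sum_{\rm indirect}E^{-2}+O(M^{-2}).$$

Insert this in $H_u=\sum(-1)^kkT_k$. On average, pairs of distinct check nodes contribute

$$-(x_ch'(x_c))^2\alpha_{\rm i}=-\frac{l^2\beta^2\alpha_{\rm i}}{(l-1)^2} \tag{18}$$

to $N\operatorname{Var}\chi_u$. Single check nodes contribute

$$\frac1r\operatorname{Var}\big(B\,\mathbf 1\{B\ge2\}\big)=\beta+(r-1)x_c^2-r\beta^2, \tag{19}$$

where $B$ is binomial with parameters $r$ and $x_c$.

Adding (17)–(19) and using (16), we obtain

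$$\frac NL\operatorname{Var}\sum\zeta_u\simeq(r-1)x_c^2(1-y_c^2)-\frac{\beta(1-\beta)}{l-1}=\frac{\beta(y_c-x_c)}{l-1}.$$

The last equality uses (1) in the form $(l-1)(r-1)x_c(1-y_c)=y_c(1-x_c)$. Multiplying by $(l-1)^2/(l\beta^2)$ gives $\sigma^2$. ∎

## Appendix C. From the Lattice to the Circle

We prove Lemma 7.

*Total variation.* The Fourier symbol of $P-I$, divided by that of the second difference $\nabla^2$, is a trigonometric polynomial bounded below by $P_1>0$. Its reciprocal has summable Fourier coefficients. Hence $\|\nabla^2p\|_1\le C\|(P-I)p\|_1$. The discrete Taylor formula with step $\lceil L_0\rceil$ now gives, as in (12),

$$\mathrm{TV}(p)\le2+C\sqrt{J_d(p)}. \tag{20}$$

*Smoothing.* The function

$$k_0(x)=\frac{L_0^2}{2D}\Big(\sum_jP_j|x-j/L_0|-|x|\Big)$$

is a probability density supported in $|x|\le l/L_0$, and $\mathcal D\psi=(k_0*\psi)''$. Let $k_1$ be the density proportional to $\operatorname{sech}(L_0^{1/2}x)$. Then

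$$\gamma^{-1}k_1\le k_0*k_1\le\gamma k_1,\qquad\gamma=e^{l/\sqrt{L_0}}=1+o(\rho).$$

Put $Q(\varphi,\psi)=\int\varphi^2/\psi$. By Cauchy-Schwarz, $Q$ does not increase when both arguments are convolved with the same density or averaged over cells.

Given $\psi$, let $p$ be the cell average of $\psi*k_1$. Then $\Xi(p)=\Xi(\psi*k_1)$. Since $\mathcal D$ commutes with cell averaging,

$$J_d(p)\le Q(\psi''*k_0*k_1,\ \psi*k_1)\le\gamma J(\psi).$$

The claim about the mass of $p$ follows from the exponential tails of $k_1$.

Given $p$, let $\psi=p*k_0*k_1$. Then

$$J(\psi)\le\gamma\,Q(\mathcal Dp*k_1,\ p*k_1)\le\gamma J_d(p).$$

*The noise.* We have $[W]_t\prec L_0^{-1/4}$ for $t=L_0^{-1/2}$. Splitting longer shifts into shifts of this size shows that either convolution changes the value of $W$ on a density by $O_\prec(L_0^{-1/4})$ times its total variation.

By Lemma 4, (11) and $\lambda\ge cM^{-1/56}$, replacing $\Xi$ by $W$ costs at most $CM^{-0.0355}(M^{1/56}+\mathrm{TV})$. Note that $0.0355-1/56>0.017$. By (12) and (20), both constructions therefore satisfy

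$$|\Xi(p)-W(\psi)|\le o(\rho)(1+J_0),$$

uniformly, where $J_0$ is $J(\psi)$ in the first construction and $J_d(p)$ in the second. These give (a) and (b) respectively. ∎

## Appendix D. Tail of the Limit Law and the Constant K

Over compactly supported $C^2$ densities on $\mathbb R$, let

$$C_*=\sup\frac{\|\psi\|_2^8}{J(\psi)},\qquad S=\sup\frac{\|\psi\|_2}{1+J(\psi)}.$$

Optimizing over the dilations $q\psi(q\,\cdot)$ gives

$$K=\tfrac78(2C_*)^{1/7},\qquad S=\tfrac78(C_*/7)^{1/8},\qquad2S^2=K^{7/4}. \tag{21}$$

### A. Proof of Theorem 2(c)

The density $\frac12\operatorname{sech}^2x$ has $\|\psi\|_2^2=1/3$ and $J=16/5$. Multiplying it by fourth powers of slowly varying smooth cutoffs, and normalizing, gives $C_*\ge5/1296$.

For the upper bound, let $\Psi$ be the distribution function of $\psi$, and work on the interval where $0<\Psi<1$. Put

$$\vartheta(t)=t\ln t+(1-t)\ln(1-t)+\tfrac12 .$$

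Then $\vartheta''=1/(t(1-t))$ and $\int_0^1\vartheta^2=(21-2\pi^2)/36$. Two integrations by parts give

$$\int\psi^3\vartheta''(\Psi)=2\int\psi''\vartheta(\Psi).$$

The boundary terms vanish, because $\psi'=0$ at the endpoints and $\psi^2\le2\|\psi'\|_\infty\min(\Psi,1-\Psi)$. Applying Cauchy-Schwarz twice,

$$\Big(\int\psi^2\Big)^2\le\int\psi\,\Psi(1-\Psi)\int\psi^3\vartheta''(\Psi)=\frac13\int\psi''\vartheta(\Psi)\le\frac13\Big(J(\psi)\int_0^1\vartheta^2\Big)^{1/2}.$$

Hence $C_*\le(21-2\pi^2)/324$. By (21), $0.4367<K<0.4373$. ∎

### B. Proof of Theorem 2(b)

Put $\mathcal E(\psi)=\int\psi+J(\psi)$, which is homogeneous of degree one. Dilating the circle by $z^{1/4}$ gives

$$F_\lambda(z)=\mathbb P\big(W(\psi)\le z^{7/8}\mathcal E(\psi)\text{ for all }\psi\ge0\text{ on }\mathbb T_{\lambda'}\big),\qquad\lambda'=\lambda z^{1/4}. \tag{22}$$

*Lower bound on $-\ln F_\lambda$.* Fix $0<S'<S$ and a compactly supported $\psi$ with $\|\psi\|_2\ge S'\mathcal E(\psi)$. The circle holds $c\lambda'$ disjoint translates of $\psi$. By independence,

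$$-\ln F_\lambda(z)\ge c\lambda'\big(1-\Phi(z^{7/8}/S')\big). \tag{23}$$

*Upper bound.* We adapt the IMS localization formula [15]. Fix a large $n$, and let $z$ be so large that $\lambda'\gg n$. Normalizing fourth powers of smooth bumps gives a partition of unity $(\pi_j)$ with at most $\lambda'$ members, supported on arcs of length $O(n)$, such that

$$\sum_j\pi_j'^2/\pi_j\le Cn^{-2},\qquad\sum_j\pi_j''^2/\pi_j\le Cn^{-4}.$$

It suffices to consider $\psi>0$ in (22), since adding a positive constant to $\psi$ does not increase $J$. Because $\sum\pi_j'=\sum\pi_j''=0$,

$$\sum_jJ(\pi_j\psi)=J(\psi)+\sum_j\int\frac{(2\pi_j'\psi'+\pi_j''\psi)^2}{\pi_j\psi}.$$

Integration by parts gives $\int\psi'^4/\psi^3=\frac32\int\psi'^2\psi''/\psi^2$. By Cauchy-Schwarz, $\int\psi'^4/\psi^3\le\frac94J(\psi)$, and so

$$\int\psi'^2/\psi\le\tfrac32\Big(J(\psi)\int\psi\Big)^{1/2}\le\mathcal E(\psi).$$

It follows that

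$$\sum_j\mathcal E(\pi_j\psi)\le(1+Cn^{-2})\,\mathcal E(\psi).$$

Let $Y_j$ be the supremum of $W(\psi)/\mathcal E(\psi)$ over nonzero $\psi\ge0$ supported in the $j$-th arc. The event in (22) holds if every $Y_j$ is at most $x=z^{7/8}/(1+Cn^{-2})$.

Each $Y_j$ is the supremum of a centered Gaussian process with variances at most $S^2$. By (11) and (12), $\mathbb EY_j\le C_n$. The Borell-TIS inequality [14] gives, for $x>C_n$,

$$\mathbb P(Y_j>x)\le e^{-(x-C_n)^2/(2S^2)}.$$

All covariances between the processes of different arcs are nonnegative. By Slepian's inequality [14], setting them to zero can only decrease the probability that all $Y_j\le x$. Hence $F_\lambda(z)\ge\prod_j\mathbb P(Y_j\le x)$, and for large $z$,

$$-\ln F_\lambda(z)\le2\lambda'e^{-(x-C_n)^2/(2S^2)}. \tag{24}$$

Let $z\to\infty$ in (23) and (24), then let $S'\to S$ and $n\to\infty$. Since $2S^2=K^{7/4}$, the claim follows. ∎
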